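\documentclass{article}

\usepackage[english]{babel}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oPo}{\stackrel{p}{\longrightarrow}}

\allowdisplaybreaks[3]
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{\Large How Far Bootstrap Bands for the\\ Mean Residual Life-Time Function Can Reach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Efron's bootstrap provides confidence bands for the mean residual life-time function of
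right-censored data on fixed compact intervals \citep{dobler16}. This article determines how far
into the tail such a band can be extended. Let the survival function $S=1-F$ be continuous, and let
the censoring survival function $G$ satisfy $\int(1+t)^{p+1}G(t-)^{-p}\dd F(t)<\infty$ for a given
$p\ge1$. For bounded support, $p=1$ is Gill's condition. Stop the band when the Kaplan-Meier
estimator falls to a level $a_n\to0$. We prove that the bootstrap band of constant width is
asymptotically exact for all such $(S,G)$ if and only if $\liminf a_n n^{(p-1)/(2p+2)}>0$. In
particular, no sequence $a_n\to0$ is admissible under Gill's condition alone. Below the threshold
there is a fixed pair $(S,G)$ for which the coverage probability tends to zero along a subsequence,
and no procedure at all estimates the law of the maximal error consistently throughout the class.
For $p>1$, a band that widens beyond the threshold is asymptotically exact on the whole support.
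\end{abstract}

\noindent\textbf{Keywords:} Right-censoring; Efron's bootstrap; Mean residual life-time; Confidence
band; Increasing intervals; Lower bound.

\section{Introduction}

This article studies the range of validity of Efron's (\citeyear{efron81}) bootstrap for the mean
residual life-time function
\[
 g(t)=\E[T-t\mid T>t]=\frac1{S(t)}\int_t^\tau S(u)\dd u,\qquad 0\le t<\tau .
\]
Here $T$ is a survival time with continuous survival function $S=1-F$ and right end point $\tau$. It
is observed under independent right-censoring with survival function $G$. Building on \cite{gill83},
\cite{akritas86} and \cite{ying89}, \cite{dobler16} proved that the Kaplan-Meier estimator $\wh S_n$
can be bootstrapped on all of $[0,\tau]$ under Gill's condition $\int\dd F/G_-<\infty$. He used the
stronger condition $\int\dd F/G_-^3<\infty$ for the bootstrapped variance estimator. For
$\tau<\infty$, his Theorem~2 deduces a confidence band for $g$.

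That band is confined to a fixed interval $[t_1,t_2]$ with $t_2<\tau$. His Remark~2(b) observes that
in applications $t_2$ has to be taken from the data. The natural rule is to stop when $\wh S_n$ has
dropped to some level $a_n$, and to let $a_n$ decrease to zero so that every age is eventually
covered. We ask how fast it may decrease.

The answer is a sharp threshold which depends on the censoring condition. For bounded support it
reads as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
condition on $(S,G)$ & the band is exact for all such $(S,G)$ if and only if\\
\hline
$\int\dd F/G_-<\infty$ & (never, however slowly $a_n\to0$)\\
$\int\dd F/G_-^3<\infty$ & $\liminf n^{1/4}a_n>0$\\
$\int\dd F/G_-^p<\infty$, $p\ge1$ & $\liminf n^{(p-1)/(2p+2)}a_n>0$\\
$G(\tau-)>0$ & $\liminf n^{1/2}a_n>0$\\
\hline
\end{tabular}
\end{center}
The first row shows that, under Dobler's assumptions, the stopping level cannot be sent to zero at any
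prescribed rate. In the other rows the band remains valid at the threshold itself, without a
logarithmic loss. The same thresholds hold for unbounded support if a matching moment is included in
the integral. Beyond the threshold the failure is not peculiar to Efron's scheme. Every band that
keeps its level throughout the class is, for some fixed $(S,G)$, along a subsequence and with
probability bounded away from zero, wider than the actual estimation error by a diverging factor.

For complete data, the mean residual life-time process was analyzed by \cite{yang78} on fixed
intervals and by \cite{hall79} on expanding ones. The latter authors reduced the limit to a Brownian
motion and obtained a band whose width is proportional to $1/\wh S_n$. \cite{cz96} described optimal
classes of fixed weight functions for approximations on the half-line; see also \cite{cch86}. For
censored data, see \cite{gill83} and \cite{kumazawa87}. \cite{csorgo96} gave Gaussian approximations
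of the Kaplan-Meier process itself up to large order statistics, and \cite{chen97} characterized its
rates of uniform convergence on the whole line. We are not aware of an earlier bootstrap theorem, or
lower bound, for the unweighted censored mean residual life-time process on increasing intervals.

On such intervals the maximal error is in general not of order $n^{-1/2}$, so there is no weak limit to
which a delta-method could be applied. We compare boundary crossing probabilities directly, on the
blocks of time in which $S$ halves. The combination of Lindeberg's method with Gaussian
anti-concentration follows the strategy of \cite{cck13}. The lower bound hides a small mass in the
tail, an idea of \cite{bahadur56}, and uses a two-point comparison as in \cite{low97}. Here the mass is
hidden behind a drop of $G$, whose admissible size produces the threshold.

Section~\ref{sec:pre} fixes the estimators and the classes of distributions.
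Section~\ref{sec:main} states the bootstrap theorem and the lower bound. Section~\ref{sec:app} turns
them into statements on confidence bands, and Section~\ref{sec:disc} discusses their scope. The
proofs are collected in the Appendix.

\section{Preliminary Results}\label{sec:pre}

Let $T_1,T_2,\dots$ be i.i.d.\ positive survival times with continuous survival function $S=1-F$. Put
$A=-\log S$ and $\tau=\inf\{t:S(t)=0\}\le\infty$. The censoring times $C_1,C_2,\dots$ are positive,
i.i.d.\ and independent of the $T_i$, and their survival function $G$ may have jumps. The data $\bX$
consist of $X_i=T_i\wedge C_i$ and $\delta_i=\one\{T_i\le C_i\}$ for $i\le n$. We write $H=SG$ and
$\sigma^2(t)=\int_0^t\dd A/H_-$, where a subscript minus denotes left limits.

For $1\le p<\infty$ let $\cP_p$ be the class of all such pairs $(S,G)$ with
\begin{equation}\label{eq:class}
 \int_0^\tau\frac{(1+t)^{p+1}}{G(t-)^p}\dd F(t)<\infty .
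\end{equation}
Let $\cP_\infty$ be the class with $\tau<\infty$ and $G(\tau-)>0$. In either case $G>0$ on $[0,\tau)$
and $\delta_1(1+X_1)/G(X_1-)\in L^{p+1}$. If $\tau<\infty$, the numerator in \eqref{eq:class} is
irrelevant, and $p=1$ and $p=3$ give Conditions (2.1) and (3.1) of \cite{dobler16}. The critical
exponent is
\[
 \gamma=\frac12-\frac1{p+1}\in\Big[0,\frac12\Big].
\]

Before the largest observation $\wh T_n$, let $\wh S_n$ be the usual product-limit estimator. From
$\wh T_n$ on we allow either of two conventions:
\begin{itemize}
 \item[(E)] $\wh S_n=0$ on $[\wh T_n,\infty)$. This is Efron's convention and needs no knowledge of $\tau$.
 \item[(D)] $\wh S_n$ keeps its last product-limit value on $[\wh T_n,\tau)$, as in \cite{dobler16}.
 In this case $\tau$ is a given finite number, and $\cP_p$ is restricted to the pairs with this end point.
\end{itemize}
All results hold for both conventions. Put $\wh g_n(t)=\int_t^\tau\wh S_n(u)\dd u/\wh S_n(t)$ with
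$0/0=0$. The same estimators, computed from $n$ draws with replacement from the data, are denoted by
$S_n^*$ and $g_n^*$.

Throughout, $(a_n)$ is a deterministic sequence in $[0,1)$ with $a_n\to0$. The band is stopped at
$\wh t_n=\tau\wedge\inf\{t:\wh S_n(t)\le a_n\}$. The maximal error and its bootstrap counterpart are
\[
 D_n=\sqrt n\sup_{t<\wh t_n}|\wh g_n(t)-g(t)|,\qquad
 D_n^*=\sqrt n\sup_{t<\wh t_n}|g_n^*(t)-\wh g_n(t)| .
\]
If $a_n>0$, we also consider versions that are tapered instead of stopped:
\[
 \wt D_n=\sqrt n\sup_{[0,\tau)}\Big(1\wedge\frac{\wh S_n}{a_n}\Big)|\wh g_n-g|,\qquad
 \wt D_n^*=\sqrt n\sup_{[0,\tau)}\Big(1\wedge\frac{S_n^*}{a_n}\Big)|g_n^*-\wh g_n| .
\]
Let $q_n$ and $\wt q_n$ be the conditional $(1-\alpha)$-quantiles of $D_n^*$ and $\wt D_n^*$ given
$\bX$. Membership of $\cP_p$ enters the bootstrap theorem only through the following tail bounds.

\begin{lemma}\label{lem:tail}
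Let $1\le p\le\infty$ and $(S,G)\in\cP_p$. There are a constant $K$ and a bounded non-increasing
function $\kappa$ with $\kappa(\tau-)=0$ such that, for $0\le t\le v<\tau$,
\begin{itemize}
 \item[\textnormal{(a)}] $S(v)\le K H(v)^{1/2+\gamma}$,
 \item[\textnormal{(b)}] $(v-t+g(v))\,S(v)\le\kappa(t)H(v)^{1/2+\gamma}$,
 \item[\textnormal{(c)}] $\int_v^\tau g^2\dd F/G_-\le4\kappa(t)^2H(v)^{2\gamma}$.
\end{itemize}
If $\tau<\infty$, one may take $\kappa(t)=K(\tau-t)$.
\end{lemma}

\section{Main Results}\label{sec:main}

The first theorem shows that the bootstrap works down to the level $n^{-\gamma}$. It needs no density
and no regularity of the tails of $S$ and $G$.

\begin{thm}\label{thm:boot}
Let $1<p\le\infty$ and $(S,G)\in\cP_p$. Suppose that $a_n\to0$ and $\liminf n^\gamma a_n>0$. Then there
are non-random continuous distribution functions $\Psi_n$ such that
\[
 \sup_x|P(D_n\le x)-\Psi_n(x)|\longrightarrow0,\qquad
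 \sup_x|P(D_n^*\le x\mid\bX)-\Psi_n(x)|\oPo0 .
\]
The same holds for $\wt D_n$ and $\wt D_n^*$, with other functions $\wt\Psi_n$.
\end{thm}

The $\Psi_n$ are distribution functions of suprema of Gaussian processes, and they need not be tight.
For uncensored standard exponential data, for instance, the asymptotic variance of
$\sqrt n(\wh g_n-g)(t)$ is $e^t$.

The second theorem covers all remaining sequences $a_n\to0$. We measure the distance from the
threshold by
\[
 \Lambda_n=\frac{n^{-\gamma}}{a_n\vee n^{-1/2-\gamma}}=\min\Big(\frac{n^{-\gamma}}{a_n},\sqrt n\Big).
\]
A \emph{band} is any pair of processes $\underline g_n\le\overline g_n$ that are measurable functions
of the data and, possibly, of an independent randomization. The end point $\tau=1$ below can be
replaced by any other finite value by rescaling time.

\begin{thm}\label{thm:lower}
Let $1\le p\le\infty$. Suppose that $a_n\to0$ and $\liminf n^\gamma a_n=0$. Then there are integers
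$n_k\uparrow\infty$ with $\Lambda_{n_k}\to\infty$ and a family $\cQ\subset\cP_p$ with the following
properties. All members of $\cQ$ share the same $G$ and have an absolutely continuous $F$ with support
$[0,1]$. Moreover:
\begin{itemize}
 \item[\textnormal{(a)}] For one member of $\cQ$ and every $\alpha\in(0,1)$ we have
 $P(D_{n_k}\le q_{n_k})\to0$.
 \item[\textnormal{(b)}] Let $\alpha\in(0,1/2)$, and let a band satisfy
 \[
  \liminf_{n\to\infty}P\big(\underline g_n\le g\le\overline g_n\text{ on }[0,\wh t_n)\big)\ge1-\alpha
 \]
 at each member of $\cQ$. Then there are a member of $\cQ$ and a subsequence of $(n_k)$ along which,
 for every $\eps>0$, we have $P(D_n\le\Lambda_n^\eps)\to1$ but
 \[
  \liminf P\Big(\sqrt n\sup_{[0,\wh t_n)}(\overline g_n-\underline g_n)\ge\Lambda_n^{1-\eps}\Big)\ge1-2\alpha .
 \]
\end{itemize}
\end{thm}

\begin{rem}
The distributions in Theorem~\ref{thm:lower} do not change with $n$, and part (b) does not ask for
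uniform coverage. The band may use $G$, $\tau$ and the family $\cQ$ itself. For $p=1$ the hypothesis
holds for every sequence $a_n\to0$. For $p=\infty$ the examples are uncensored.
\end{rem}

\section{Applications}\label{sec:app}

\subsection*{Confidence Bands of Constant Width}

Dobler's band with the data-dependent end point $\wh t_n$ is
\begin{equation}\label{eq:band}
 \Big[\wh g_n(t)-\frac{q_n}{\sqrt n},\ \wh g_n(t)+\frac{q_n}{\sqrt n}\Big],\qquad 0\le t<\wh t_n .
\end{equation}
The two main theorems together determine its range of validity.

\begin{thm}\label{thm:iff}
Let $1\le p\le\infty$, $\alpha\in(0,1)$ and $a_n\to0$. The following statements are equivalent.
\begin{itemize}
 \item[\textnormal{(i)}] $\liminf n^\gamma a_n>0$.
 \item[\textnormal{(ii)}] For each $(S,G)\in\cP_p$, the coverage probability of \eqref{eq:band} tends to $1-\alpha$.
 \item[\textnormal{(iii)}] There are distribution functions $\wh\Psi_n$, computed from the data, such that
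 $\sup_x|\wh\Psi_n(x)-P(D_n\le x)|\oPo0$ for each $(S,G)\in\cP_p$.
\end{itemize}
\end{thm}

Thus wild, weird, smoothed or $m$-out-of-$n$ resampling cannot be consistent throughout $\cP_p$ for any
sequence $a_n\to0$ for which Efron's scheme is not.

\subsection*{Confidence Bands on the Whole Support}

Beyond the threshold the band can be continued if it is allowed to widen in the manner of
\cite{hall79}.

\begin{thm}\label{thm:whole}
Let $1<p\le\infty$ and $\alpha\in(0,1)$, and compute $\wt q_n$ with the tapering level $n^{-\gamma}$. For
each $(S,G)\in\cP_p$, the coverage probability of
\begin{equation}\label{eq:whole}
 \wh g_n(t)\pm\frac{\wt q_n}{\sqrt n}\max\Big(1,\frac{n^{-\gamma}}{\wh S_n(t)}\Big),\qquad 0\le t<\tau,
\end{equation}
tends to $1-\alpha$. Where $\wh S_n(t)=0$, the interval is understood to be the real line.
\end{thm}

\begin{rem}
For $p>1$, the exponent $1$ of $\Lambda_n$ in Theorem~\ref{thm:lower}(b) is the best possible for the
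family $\cQ$. Indeed, intersect \eqref{eq:whole} with $[0,1]$. For $n=n_k$, its width on $[0,\wh t_n)$
is at most $(2\wt q_n\vee1)\Lambda_n/\sqrt n$, and \eqref{eq:gcirc} below gives
$\wt q_n=o_P(\Lambda_n^{1/k})$ at every member of $\cQ$.
\end{rem}

\section{Discussion}\label{sec:disc}

The threshold has a simple explanation. In $\cP_p$, a mass of order nearly $n^{-1/2-\gamma}$ can lie
beyond the largest observation. Moving it by a constant distance changes $g(t)$ by about
$n^{-1/2-\gamma}/S(t)$, and this exceeds $n^{-1/2}$ once $S(t)$ is below $n^{-\gamma}$.
Theorem~\ref{thm:boot} shows that nothing else goes wrong earlier, however irregular $S$ and $G$ are.

Theorem~\ref{thm:iff} is a statement about whole classes. The examples behind it have long stretches of
very small density, and for an individual distribution with a regular tail the band \eqref{eq:band}
may well be valid further out. We do not give a necessary and sufficient condition for a single pair
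$(S,G)$. We also do not treat the studentized bands of Remark~2(a) in \cite{dobler16}. Our proof uses
that $D_n$ is bounded away from zero in probability, so that errors of order $o(n^{-1/2})$ in the tail
are harmless. Studentization may magnify exactly these errors.

\vspace{.5cm}
\noindent{\Large\textbf{Appendix}}
\appendix

\medskip\noindent
Appendix~\ref{app:proofs} introduces the notation and proves the results stated above. It draws on a
linearization (Appendix~\ref{app:lin}) and on a Gaussian approximation (Appendix~\ref{app:gauss}).

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $\xi=\delta_1/G(X_1-)$, so that $\E[\xi\varphi(X_1)]=\int\varphi\dd F$ for $\varphi\ge0$. Put
$\xi_t=(\tau-t)\xi$ if $\tau<\infty$, and $\xi_t=(X_1-t)_+\xi$ otherwise. Let $K=\|\xi\|_{p+1}$ and
$\kappa(t)=\|\xi_t\|_{p+1}$. If $\tau=\infty$, then $p<\infty$, and $\kappa(\tau-)=0$ by dominated
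convergence. The left-hand sides of (a) and (b) are at most $\E[\xi;X_1>v]$ and $\E[\xi_t;X_1>v]$.
Both claims thus follow from H\"older's inequality, as $1-1/(p+1)=1/2+\gamma$. For $x\ge v$,
\[
 \frac{g(x)}{G(x-)^{1/2}}\le\frac1{S(x)}\int_x^\tau\frac{y-t}{G(y-)^{1/2}}\dd F(y).
\]
Hardy's inequality in the variable $S(x)$ bounds the left-hand side of (c) by
$4\int_v^\tau(y-t)^2\dd F(y)/G(y-)\le4\E[\xi_t^2;X_1>v]$. H\"older's inequality completes the proof.
\end{proof}

\paragraph{Weights.}
We treat the sample and the bootstrap sample together. Let $w=(w_1,\dots,w_n)$ be either
$(1,\dots,1)$ or the multinomial vector of resampling frequencies, which is independent of $\bX$. The
corresponding estimators are $S^w$ and $g^w$, and $T^w=\max\{X_i:w_i>0\}$. The symbols $P$, $O_P$ and
$o_P$ refer to the joint law of $\bX$ and $w$. Put $Y_i(t)=\one\{X_i\ge t\}$,
$M_i(t)=\delta_i\one\{X_i\le t\}-\int_0^tY_i\dd A$ and
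\[
 Y^w=\sum_iw_iY_i,\qquad Q^w=\sum_iw_i^2Y_i,\qquad M^w=\sum_iw_iM_i .
\]
We use the natural filtration of the observations, with $w$ known at time zero. Then $M^w$ is a
martingale with predictable variation $\int Q^w\dd A$. In particular, the ties in the bootstrap sample
need no separate treatment.

\paragraph{Truncation and blocks.}
The following notation is used in the proof of Theorem~\ref{thm:boot}, in Lemma~\ref{lem:lin} and in
Appendix~\ref{app:gauss}, always under the assumptions of Theorem~\ref{thm:boot}. There $n$ is large,
and $K$ denotes constants that may depend on $(S,G)$ and on the sequence $(a_n)$.

Let $u_n=\inf\{t:H(t)\le1/n\}<\tau$, so that $H(u_n)\le1/n\le H(u_n-)$. We have
$\mathrm dg=g\dd A-\mathrm dt$. Letting $v\uparrow u_n$ in Lemma~\ref{lem:tail}(b) therefore gives, for $t<u_n$,
\begin{equation}\label{eq:env}
 \max\Big(\sup_{[t,u_n]}g,\ \int_t^{u_n}g\dd A\Big)\le u_n-t+g(u_n)\le\kappa(t)\,n^{1/2-\gamma}\,G(u_n-).
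\end{equation}
With a standard Brownian motion $B$, define on $[0,\tau]$
\begin{align*}
 f_i(t)&=-\int_{(t\wedge u_n,u_n]}\frac g{G_-}\dd M_i, & Z^w&=\frac1{\sqrt n}\sum_iw_if_i,\\
 V(t)&=\int_{t\wedge u_n}^{u_n}\frac{g^2}{G_-}\dd F, & W&=B\circ V .
\end{align*}
Both $f_i$ and $W$ are centered and have covariance $V(s\vee t)$. Write $Z=n^{-1/2}\sum_if_i$ and
$Z^*=n^{-1/2}\sum_i(w_i-1)f_i$, the latter with multinomial weights.

Let $t_j$, $r_n$ and $\rho_n$ be the first times at which $S$ equals $2^{-j}$, $a_n$ and $a_n/2$.
Lemma~\ref{lem:tail}(a) and $\gamma/(1/2+\gamma)\le1/2$ give $nH(\rho_n)\ge\sqrt n/K$. Hence
$\rho_n<u_n$, and Lemma~\ref{lem:gill} yields
\begin{equation}\label{eq:ratio}
 \sigma^2(\rho_n)/n\le Kn^{-1/2},\qquad \sup_{[0,\rho_n]}|S^w/S-1|=O_P(n^{-1/4}).
\end{equation}
Define $J=J_n$ by $2a_n<2^{-J}\le4a_n$. The blocks are $I_j=[t_j,t_{j+1}]$ for $0\le j<J$ and
$I_J=[t_J,\tau]$. The boundary $b=S\vee a_n$ satisfies $2^{-j}/4\le b\le2^{-j}=b(t_j)$ on $I_j$. Put
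\[
 c_j=2^{-j}+V(t_j)^{1/2},\qquad \theta_j=2^j\kappa(t_j)n^{-\gamma}+n^{-1/4}.
\]
We have $\theta_{J-i}\le K2^{-i}\kappa(t_{J-i})+n^{-1/4}$, $J\to\infty$, $J=O(\log n)$ and
$\kappa(\tau-)=0$. By dominated convergence,
\begin{equation}\label{eq:sum}
 \sum_{j=0}^J\theta_j^\eps\longrightarrow0\qquad\text{for every }\eps>0 .
\end{equation}
A sequence of processes $R_n$, set to zero at $\tau$, is called \emph{negligible} if, for some $\eps>0$,
\[
 P\Big(\sup_{I_j}|R_n|\le\theta_j^\eps c_j\text{ for all }j\le J\Big)\longrightarrow1 .
\]
Since $\max_j\theta_j\to0$, sums and $O_P(1)$ multiples of negligible processes are negligible. Finally, let
$\Psi_n(r,\cdot)$ be the distribution function of $\sup_{[0,r]}|W|/b$.

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
Abbreviate $\theta=\theta_J$ and $c=c_J$.

\emph{Step 1: linearization.} By Lemma~\ref{lem:lin}, $\Delta=\sqrt n\,\wh S_n(\wh g_n-g)$ differs from
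$Z$ by a negligible process. We claim that $\Delta^*=\sqrt n\,S_n^*(g_n^*-\wh g_n)$ differs from $Z^*$
by a negligible process. Since
\[
 \Delta^*=\sqrt n\,S_n^*(g_n^*-g)-\Delta-\sqrt n\,(S_n^*-\wh S_n)(\wh g_n-g),
\]
it suffices, by Lemma~\ref{lem:lin}, to show that the last term is negligible.

Let $v_n=\inf\{t:nH(t)\le\theta^{-1/2}\}$. Then $v_n>\rho_n$, because $\theta^{-1/2}\le n^{1/8}$. With
probability tending to one, the last term equals $(S_n^*/\wh S_n-1)\Delta$ on $[0,v_n)$. The first
factor is $O_P(n^{-1/4})$ uniformly on $[0,\rho_n]$. By Lemma~\ref{lem:gill} it is $O_P(\theta^{1/4})$
uniformly on $[0,v_n)$. So this part is negligible by Lemma~\ref{lem:lin}(b).

Now consider $[v_n,\tau)$. If $\tau<\infty$, use $|\wh g_n-g|\le\tau-t_J$ and
$S_n^*+\wh S_n\le O_P(1)S(v_n)$, which follows from Lemma~\ref{lem:gill}. If $\tau=\infty$, then
convention (E) is in force, and $\wh S_n\le O_P(1)S$ everywhere. Moreover,
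$P(S_n^*\le\lambda\wh S_n\text{ everywhere}\mid\bX)\ge1-1/\lambda$ for $\lambda>1$, by Lemma~B.1(b) of
\cite{dobler16}. Hence, on $[v_n,\tau)$,
\[
 |S_n^*-\wh S_n|\,|\wh g_n-g|\le O_P(1)\,\wh S_n\cdot(\wh g_n+g)\le O_P(1)\,S(v_n)g(v_n).
\]
In both cases Lemma~\ref{lem:tail} bounds the last term by $O_P(1)$ times
\[
 \sqrt n\,\kappa(t_J)H(v_n)^{1/2+\gamma}\le\kappa(t_J)n^{-\gamma}\theta^{-1/2}\le\theta^{1/2}c .
\]
This proves the claim.

\emph{Step 2: the tapered statistics.} We have $\wt D_n=\sup|\Delta|/(\wh S_n\vee a_n)$ and
$\wt D_n^*=\sup|\Delta^*|/(S_n^*\vee a_n)$. By \eqref{eq:ratio} and monotonicity, both denominators are
$b\cdot(1+O_P(n^{-1/4}))$ uniformly on $[0,\tau)$. By Step~1 and Lemma~\ref{lem:lin}(b), the two
statistics therefore have the form $\sup|Z+R_n|/b$ and $\sup|Z^*+R_n^*|/b$ with negligible $R_n$ and
$R_n^*$. Lemma~\ref{lem:inv} gives the assertion with $\wt\Psi_n=\Psi_n(\tau,\cdot)$.

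\emph{Step 3: location of $\wh t_n$.} Let $[r^-,r^+]$ be the compact interval of all $t$ with
\begin{equation}\label{eq:window}
 |A(t)-A(r_n)|\le\theta^{1/2}\quad\text{and}\quad|V(t)-V(r_n)|\le\theta^{1/2}c^2 .
\end{equation}
It lies in $(t_J,\rho_n)$, and at each of its end points one of the two inequalities is an equality.
We show that $P(r^-<\wh t_n\le r^+)\to1$.

Let $[r,r']$ be either $[r^-,r_n]$ or $[r_n,r^+]$, and put $\nu=A(r')-A(r)>0$. It suffices to prove
\begin{equation}\label{eq:snr}
 \sigma^2(r')/(n\nu^2)\longrightarrow0 ,
\end{equation}
for then Lemma~\ref{lem:gill} gives $\wh S_n(r^\pm)=a_ne^{\mp\nu}(1+o_P(\nu))$, with the respective $\nu$.

If $\nu=\theta^{1/2}$, the ratio in \eqref{eq:snr} is at most $K\theta$ by \eqref{eq:ratio}. Otherwise
the second inequality in \eqref{eq:window} is an equality. The function $h=Sg$ is non-increasing, and
$g\le\sqrt n\,\theta c\,G(u_n-)$ on $[t_J,u_n]$ by \eqref{eq:env}. Thus
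\begin{equation}\label{eq:nu}
 \theta^{1/2}c^2=\int_r^{r'}\frac{hg}{G_-}\dd A\le h(r)\sqrt n\,\theta c\,\nu,
 \quad\text{that is,}\quad \frac1{\sqrt n\,\nu}\le\frac{\theta^{1/2}h(r)}c .
\end{equation}
Since $S(r)\le\frac23\,2^{-J}$ and $G$ is monotone,
\[
 \sigma^2(t_J)\le\frac{2^J}{G(t_J)},\qquad
 \sigma^2(r)-\sigma^2(t_J)\ge\frac{1/S(r)-2^J}{G(t_J)}\ge\frac{2^{J-1}}{G(t_J)} .
\]
With $-\mathrm dV=h^2\dd\sigma^2$ on $[0,u_n]$, this yields
$h(r)^2\sigma^2(r)\le3h(r)^2(\sigma^2(r)-\sigma^2(t_J))\le3c^2$. Also
$h(r)/H(r'-)\le2g(r)/G(u_n-)\le2\sqrt n\,\theta c$. From \eqref{eq:nu} we obtain
\[
 \frac{\sigma^2(r')}{n\nu^2}\le\frac{\sigma^2(r)}{n\nu^2}+\frac1{n\nu H(r'-)}\le3\theta+2\theta^{3/2},
\]
which proves \eqref{eq:snr}.

\emph{Step 4: the stopped statistics.} By \eqref{eq:ratio} and Step~3, both $\wh S_n$ and $S_n^*$ are
$b\cdot(1+O_P(n^{-1/4}))$ uniformly on $[0,\wh t_n)$. As in Step~2, there is a negligible $R_n$ such
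that, with probability tending to one, $D_n=\sup_{[0,\wh t_n)}|Z+R_n|/b$. This lies between the suprema
over $[0,r^-]$ and over $[0,r^+]$. The same is true of $D_n^*$ with $Z^*$ in place of $Z$. In view of
Lemma~\ref{lem:inv} it remains to show that $\Psi_n(r^-,\cdot)-\Psi_n(r^+,\cdot)\to0$ uniformly.

Put $R_n'(t)=b(t)W(r^-)/b(r^-)-W(t)$ on $[r^-,r^+]$, and $R_n'=0$ elsewhere. By \eqref{eq:window},
$\sup|R_n'|=O_P(\theta^{1/4}c)$, so $R_n'$ is negligible. Moreover,
$\sup_{[0,r^+]}|W+R_n'|/b=\sup_{[0,r^-]}|W|/b$. Lemma~\ref{lem:anti} concludes the proof, with
$\Psi_n=\Psi_n(r_n,\cdot)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: construction.} Let $x_k=1-2^{1-k}$ for $k\ge1$, and let $G_0=\mu_1=1$. Given $G_{k-1}$ and
$\mu_k$, we choose an integer $n_k$ and put
\[
 G_k=\Big(\frac{4^k}{n_k}\Big)^{1/(p+1)},\qquad \pi_k=\frac{2^{-k}}{n_kG_k},\qquad \mu_{k+1}=\frac{\pi_k}{n_k},
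\]
with $G_k=1$ if $p=\infty$. From now on $n$ stands for $n_k$, and $\Lambda$ for $\Lambda_{n_k}$. Note that
\begin{equation}\label{eq:pi}
 4^{-k}n^{-1/2-\gamma}\le\pi_k\le2^{-k}n^{-1/2-\gamma}.
\end{equation}
The levels $a_m$ tend to zero and the sequence $(\Lambda_m)$ is unbounded. So we can choose $n=n_k$
larger than its predecessor and than $2^{k+3}$, and such that $G_k\le G_{k-1}$ and
\begin{equation}\label{eq:choice}
 2^{k+1}(a_n\vee n^{-1/2-\gamma})<\mu_k,\qquad \Lambda^{1/k}\ge2^{4k+4}+k(\mu_kG_{k-1})^{-1/2}.
\end{equation}
Let $G=1$ on $[0,1/n_1)$, $G=G_k$ on $[x_k+1/n_k,\,x_{k+1}+1/n_{k+1})$, and $G=0$ on $[1,\infty)$. For
$\omega\in\{0,1\}^\N$, let $S_\omega$ interpolate linearly between the values
\[
 S_\omega(x_k)=\mu_k,\qquad S_\omega(x_k+1/n)=4^k\pi_k,\qquad S_\omega(x_k+2/n)=\pi_k\qquad(k\ge1)
\]
and, only for those $k$ with $\omega_k=0$, the additional values $S_\omega(x_k+3/n)=2\mu_{k+1}$. Thus
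$\omega_k$ decides whether most of the mass $\pi_k$ lies directly behind $x_k+2/n$ or is spread out up
to $x_{k+1}$. Each $S_\omega$ is absolutely continuous and decreases strictly from $1$ to $0$ on
$[0,1]$. For $p<\infty$,
\[
 \int_0^1\frac{\mathrm dF_\omega}{G_-^p}\le1+\sum_k\frac{4^k\pi_k}{G_k^p}=1+\sum_k2^{-k}=2 .
\]
For $p=\infty$ we have $G(1-)=1$. Hence $\cQ=\{(S_\omega,G):\omega\in\{0,1\}^\N\}$ is contained in $\cP_p$.

Define $z_k$ by $S_\omega(z_k)=2^{k+1}(a_n\vee n^{-1/2-\gamma})$. By \eqref{eq:pi} and \eqref{eq:choice},
this point lies in $(x_k,x_k+1/n)$, so it does not depend on $\omega$. If $\omega_k=1$, the integral of
$S_\omega$ over $[x_k+2/n,x_{k+1}]$ is at least $2^{-k-2}\pi_k$. Therefore
\begin{align}
 \sqrt n\,g_\omega(z_k)&\ge2^{-4k-3}\Lambda\ge2\Lambda^{1-1/k} &&\text{if }\omega_k=1,\label{eq:far}\\
 \sup_{[x_k,\,x_k+2/n]}g_\omega&\le\frac3n+\frac{2\mu_{k+1}}{\pi_k}=\frac5n &&\text{if }\omega_k=0.\label{eq:near}
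\end{align}

\emph{Step 2: the estimators.} Fix $\omega$ and let $k\to\infty$. We have
\begin{equation}\label{eq:counts}
 nH(x_k+1/n)=2^k,\qquad nH(x_k+2/n)=2^{-k}.
\end{equation}
Hence, for both choices of $w$, the probability of $x_k+1/n<T^w\le x_k+2/n$ tends to one. No censoring
occurs in this interval. On this event $S^w$ thus vanishes from $x_k+2/n$ on, under both conventions.
Also $nH(z_k)\ge2^k$, so that $\wh S_n(z_k)/S_\omega(z_k)\oPo1$ by Lemma~\ref{lem:gill}. Consequently
\begin{equation}\label{eq:zk}
 P_\omega(z_k<\wh t_n\le x_k+2/n)\longrightarrow1 .
\end{equation}
Let $g^\circ(t)=\int_t^{x_k}S_\omega(u)\dd u/S_\omega(t)$ for $t\le x_k$, and $g^\circ(t)=0$ for
$t>x_k$. On the event above, times after $x_k$ contribute at most $2/n$ to $g^w(t)$, for every $t$. By
Lemma~\ref{lem:gill}, $\sup_{[0,x_k]}|S^w/S_\omega-1|=O_P((n\mu_kG_{k-1})^{-1/2})=o_P(1)$. Together with
\eqref{eq:choice} this gives
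\begin{equation}\label{eq:gcirc}
 \sqrt n\sup_{[0,1)}|g^w-g^\circ|=O_P\big((\mu_kG_{k-1})^{-1/2}\big)=o_P(\Lambda^{1/k}).
\end{equation}
In particular $D_n^*=o_P(\Lambda^{1/k})$, and so $q_n=o_P(\Lambda^{1/k})$ by Markov's inequality. If
$\omega_k=0$, then $|g_\omega-g^\circ|\le5/n$ on $[0,x_k+2/n]$ by \eqref{eq:near}. Hence
\begin{equation}\label{eq:small}
 D_n=o_P(\Lambda^{1/k})\qquad\text{along the indices $k$ with }\omega_k=0 .
\end{equation}

\emph{Step 3: proof of \textnormal{(a)}.} Take $\omega=(1,1,\dots)$. With probability tending to one,
$z_k<\wh t_n$ and $\wh g_n(z_k)\le2/n$. Then $D_n\ge\Lambda^{1-1/k}$ by \eqref{eq:far}, whereas
$q_n=o_P(\Lambda^{1/k})$.

\emph{Step 4: proof of \textnormal{(b)}.} Define the measurable functions
\[
 \beta_k(\omega)=\Big(1-\alpha-P_\omega\big(\underline g_n(z_k)\le g_\omega(z_k)\le\overline g_n(z_k)\big)\Big)_+ .
\]
The assumption and \eqref{eq:zk} give $\beta_k(\omega)\to0$ for every $\omega$. Equip $\{0,1\}^\N$ with
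the fair coin-tossing measure, and let $\omega^{(k)}$ be $\omega$ with its $k$th entry flipped.
Flipping preserves the measure, so $\beta_k(\omega^{(k)})\to0$ in measure, and hence almost surely
along a subsequence. Almost every $\omega$ has infinitely many zeros on this subsequence. We may
therefore fix one $\omega$ and an infinite set of indices $k$ along which
\[
 \omega_k=0,\qquad\beta_k(\omega)\to0,\qquad\beta_k(\omega^{(k)})\to0 .
\]
The laws of $(X_1,\delta_1)$ under $\omega$ and $\omega^{(k)}$ agree on $\{X_1\le x_k+2/n\}$. By
\eqref{eq:counts}, the laws of the two samples of size $n$ are within $2^{-k}$ in total variation. Along
the chosen indices, \eqref{eq:near} and \eqref{eq:far} thus give
\begin{align*}
 P_\omega\big(\underline g_n(z_k)\le5/n\big)&\ge1-\alpha-o(1),\\
 P_\omega\big(\sqrt n\,\overline g_n(z_k)\ge2\Lambda^{1-1/k}\big)&\ge1-\alpha-o(1).
\end{align*}
Both events occur together with probability at least $1-2\alpha-o(1)$. In view of \eqref{eq:zk} and
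\eqref{eq:small}, this proves (b).
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:iff} and \ref{thm:whole}]
Suppose that (i) holds. Then $p>1$, because $a_n\to0$, and Theorem~\ref{thm:boot} gives (iii). It also
shows that, for small $\eps>0$ and with probability tending to one, $q_n$ lies between the quantiles of
$\Psi_n$ at the levels $1-\alpha\pm\eps$. As $\Psi_n$ is continuous, (ii) follows. The same argument for
$\wt D_n$ proves Theorem~\ref{thm:whole}.

Suppose that (i) fails. Then (ii) fails by Theorem~\ref{thm:lower}(a). Assume (iii), and let $\wh q_n$ be
the positive part of the $0.9$-quantile of $\wh\Psi_n$. With probability tending to one it lies between
the $0.8$- and $0.95$-quantiles of $D_n$. So the band $\wh g_n\pm\wh q_n/\sqrt n$ satisfies the hypothesis
of Theorem~\ref{thm:lower}(b) with $\alpha=0.2$. Take $\eps=1/3$ there. Along the resulting subsequence,
$P(D_n\le\Lambda_n^{1/3})\to1$ forces $P(\wh q_n\le\Lambda_n^{1/3})\to1$. This contradicts
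$\liminf P(2\wh q_n\ge\Lambda_n^{2/3})\ge0.6$.
\end{proof}

\section{Linear Bounds and Linearization}\label{app:lin}

We use the in-probability linear bounds of \cite{gill83}, applied to the weighted sample. Let $L(t)$ be
the ratio of the weighted product-limit formula to $S$, both evaluated at $t\wedge T^w$. Then
$S^w=LS$ on $[0,T^w)$, and
\[
 L(t)=1-\int_0^{t\wedge T^w}\frac{L_-}{Y^w}\dd M^w .
\]
For $\lambda>2$ let $\Pi$ be the predictable set of all $v\le T^w$ with
\[
 L(v-)\le\lambda,\qquad Y^w(v)\ge nH(v-)/\lambda,\qquad Q^w(v)\le\lambda nH(v-).
\]
Let $\Omega_\lambda$ be the event that $\Pi=[0,T^w]$, $\sup L\le\lambda$ and $nH(T^w)\le\lambda$. The
martingale $\wt L=1-\int\one_\Pi L_-\dd M^w/Y^w$ equals $L$ on $\Omega_\lambda$, and
\begin{equation}\label{eq:Ltilde}
 \E(\wt L(v)-1)^2\le\frac{\lambda^5\sigma^2(v)}n,\qquad
 \sigma^2(v)=\int_0^v\frac{\mathrm d(1/S)}{G_-}\le\frac1{H(v-)} .
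\end{equation}

\begin{lemma}\label{lem:gill}
Let $S$ be continuous and $G$ arbitrary. The pair $(S,G)$ and the time $r$ may depend on $n$. Then
$\lim_{\lambda\to\infty}\liminf_nP(\Omega_\lambda)=1$. If $nH(r)\to\infty$, then $P(T^w>r)\to1$ and
\[
 \sup_{[0,r]}|S^w/S-1|=O_P\big(\sigma(r)/\sqrt n\big)=O_P\big((nH(r-))^{-1/2}\big).
\]
If only $nH(r-)\to\infty$, the same holds with $T^w\ge r$ and the supremum over $[0,r)$.
\end{lemma}

\begin{proof}
The processes $L$ and $Q^w(\cdot+)/(nH)$ are non-negative supermartingales with initial means at most
$1$ and $2$. They exceed $\lambda$ with probability at most $1/\lambda$ and $2/\lambda$. The number $n'$
of positive weights is at least $n/2$ with probability tending to one. Given $w$, the observations
with positive weight form an i.i.d.\ sample of size $n'$, whose at-risk process $Y'$ is at most $Y^w$.
The inequality of \cite{wellner78}, in the form of Lemma~2.7 in \cite{gill83}, states that
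\[
 P\big(Y'\ge\beta n'H_-\text{ on }[0,T^w]\mid w\big)\ge1-\beta^{-1}e^{1-1/\beta},\qquad0<\beta<1 .
\]
Take $\beta=2/\lambda$. Further, $P(nH(T^w)>\lambda\mid w)\le e^{-\lambda n'/n}$. This proves the first
claim. The others follow from $P(T^w\le r\mid w)=(1-H(r))^{n'}$, its analogue for $T^w<r$, and Doob's
inequality applied to \eqref{eq:Ltilde}.
\end{proof}

\begin{lemma}\label{lem:lin}
Under the assumptions of Theorem~\ref{thm:boot}, let $\Delta^w=\sqrt n\,S^w(g^w-g)$.
\begin{itemize}
 \item[\textnormal{(a)}] $\Delta^w-Z^w$ is negligible.
 \item[\textnormal{(b)}] If processes $\chi_n$ satisfy $\max_j\theta_j^{-1/4}\sup_{I_j}|\chi_n|=O_P(1)$, then
 $\chi_nZ^w$ and $\chi_n\Delta^w$ are negligible. This applies if $\sup|\chi_n|=O_P(n^{-1/4})$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $\mathrm d(Sg)=-S\dd t$, integration by parts gives, for $t<T^w$,
\[
 (LSg)(T^w)-S^w(t)g(t)=-\int_t^{T^w}S^w(u)\dd u-\int_{(t,T^w]}\frac{Sg\,L_-}{Y^w}\dd M^w .
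\]
Put $e=L_-\,nH_-/Y^w-1$ on $[0,T^w]$ and $e=0$ afterwards, where $M^w$ is constant. Then, for all $t<\tau$,
\begin{equation}\label{eq:decomp}
 \Delta^w(t)-Z^w(t)=-\frac1{\sqrt n}\int_{(t,\tau)}\frac g{G_-}\big(e+\one_{(u_n,\tau)}\big)\dd M^w+\sqrt n\,R(t).
\end{equation}
Under (E), $R(t)=-(LSg)(T^w)\one\{t<T^w\}$. Under (D), $|R(t)|\le(\tau-t)(LS)(T^w)$. In both cases
Lemma~\ref{lem:tail} gives $\sqrt n|R(t)|\le\lambda^2\kappa(t)n^{-\gamma}$ on $\Omega_\lambda$.

On $\Pi$ we have $0\le e+1\le\lambda^2$. On $\Omega_\lambda$ we also have
\[
 |e|\le\wt e:=|\wt L_--1|+\lambda^2\Big|\frac{Y^w}{nH_-}-1\Big| .
\]
From \eqref{eq:Ltilde} and $\E(Y^w-nH_-)^2\le2nH_-$ we get $\E\,\wt e^{\,2}\le K_\lambda/(nH_-)$. Multiply the
integrand in \eqref{eq:decomp} by the indicator of the predictable set $\Pi\cap\{|e|\le\wt e\}$. This
changes nothing on $\Omega_\lambda$. The expected predictable variation of the resulting martingale
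over $(t_j,\tau)$ is at most
\[
 K_\lambda\Big(\frac1n\int_{t_j}^{u_n}\frac{g^2}{G_-^2}\dd A+\int_{u_n}^\tau\frac{g^2}{G_-}\dd F\Big)
 \le5K_\lambda\,\kappa(t_j)^2n^{-2\gamma},
\]
by \eqref{eq:env} and Lemma~\ref{lem:tail}(c). As $\kappa(t_j)n^{-\gamma}\le\theta_jc_j$, Doob's inequality yields
\[
 P\Big(\Omega_\lambda\cap\Big\{\sup_{I_j}|\Delta^w-Z^w|>\theta_j^{1/2}c_j\Big\}\Big)\le K_\lambda'\theta_j .
\]
Sum over $j$, use \eqref{eq:sum}, and let $\lambda\to\infty$.

(b) The process $Z^w(t_j)-Z^w(t)$, $t\ge t_j$, is a martingale with terminal value $Z^w(t_j)$. Hence
$\E\sup_{I_j}|Z^w|^2\le Kc_j^2$. By \eqref{eq:sum}, with probability tending to one,
$\sup_{I_j}|Z^w|\le\theta_j^{-1/8}c_j$ for all $j$. Together with (a), this proves (b).
\end{proof}

\section{Gaussian Approximation of Boundary Crossing Probabilities}\label{app:gauss}

For $r\in[t_J,\tau]$, $x\ge0$ and $\eps>0$, let $\cB^\pm(r,x,\eps)$ be the set of functions $z$ with
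\[
 |z(t)|\le xb(t)\pm\theta_j^\eps c_j\qquad\text{for all }j\le J\text{ and }t\in I_j\cap[0,r].
\]
We use two classical facts. First, Gaussian measures are log-concave \citep{borell74}, so the
distribution function of the supremum norm of a continuous Gaussian process on a compact interval is
log-concave. Second, $-\log P(\sup_{[0,1]}|B|\le y)\le K/y^2$ for all $y>0$. The latter is the small ball
estimate for $y\le2$ and follows from Kolmogorov's inequality for $y>2$.

\begin{lemma}\label{lem:anti}
For large $n$ and $r\in[t_J,\tau]$, the function $\Psi_n(r,\cdot)$ is continuous. For every $\eps>0$,
\[
 \sup_{r\in[t_J,\tau]}\ \sup_{x\ge0}\ P\big(W\in\cB^+(r,x,\eps)\setminus\cB^-(r,x,\eps)\big)\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
Let $U_j=\sup_{I_j\cap[0,r]}|W|/b$, with distribution function $F_j$, and let $s_j=2^jV(t_j)^{1/2}$.
Then $U_j\ge2^j|W(t_j)|$, and $U_j$ is stochastically smaller than $4s_j\sup_{[0,1]}|B|$. Hence
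\begin{equation}\label{eq:Fj}
 F_j(y)\le y/s_j,\qquad-\log F_j(y)\le Ks_j^2/y^2\qquad(y>0).
\end{equation}
Note that $s_0$ is bounded away from zero for large $n$. The functions $F_j$ and $\Psi_n(r,\cdot)$ are
positive and log-concave on $(0,\infty)$, and hence continuous there. The bound $\Psi_n(r,y)\le y/s_0$
gives continuity at zero.

Put $\eta_j=\theta_j^\eps$ and $d_j=4\eta_j(1+s_j)$. If $W\in\cB^+\setminus\cB^-$, then $U_j\le x+d_j$ for
all $j$ and $U_j>x-d_j$ for some $j$. Fix $x_0>0$. For $x\le x_0$, the probability in question is at most
$F_0(x_0+d_0)\le Kx_0+o(1)$. For $x>x_0$ we show that
\begin{equation}\label{eq:block}
 F_j(x+d_j)-F_j(x-d_j)\le K\eta_j^{1/4},
\end{equation}
where $K$ may now depend on $x_0$. By \eqref{eq:sum}, this proves the lemma upon letting $x_0\downarrow0$.

If $s_j\ge x\eta_j^{-1/4}$, then \eqref{eq:block} follows from $F_j(x+d_j)\le(x+d_j)/s_j$. Otherwise
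$d_j/x\le K\eta_j^{3/4}\le1/4$ for large $n$. By concavity, the slope of $\log F_j$ over $[x-d_j,x+d_j]$
is at most its slope over $[x/2,3x/4]$. With \eqref{eq:Fj}, the left-hand side of \eqref{eq:block} is
therefore at most
\[
 \log F_j(x+d_j)-\log F_j(x-d_j)\le-\frac{8d_j}x\log F_j(x/2)\le K\eta_j^{3/4}\,\frac{s_j^2}{x^2}\le K\eta_j^{1/4}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:inv}
Let $r\in[t_J,\tau]$ be non-random, possibly depending on $n$, and let $R_n$ be negligible. Then
\begin{align*}
 \sup_x\Big|P\Big(\sup_{[0,r]}|Z+R_n|/b\le x\Big)-\Psi_n(r,x)\Big|&\longrightarrow0,\\
 \sup_x\Big|P\Big(\sup_{[0,r]}|Z^*+R_n|/b\le x\ \Big|\ \bX\Big)-\Psi_n(r,x)\Big|&\oPo0 .
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{eq:env} we have, for $t\in I_j$ and $q\in\{3,4\}$,
\begin{equation}\label{eq:norms}
 |f_1(t)|\le2\sqrt n\,\theta_jc_j,\qquad\|f_1(t)\|_2\le c_j,\qquad\|f_1(t)\|_q\le2(\sqrt n\,\theta_j)^{1-2/q}c_j .
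\end{equation}

\emph{Discretization.} Divide $I_j\cap[0,r]$ into $m_j=\lceil\theta_j^{-1/10}\rceil$ closed cells, on each
of which $V$ decreases by at most $c_j^2/m_j$. On a cell, the increments of $Z$, $Z^*$ and $W$ from its
left end point are martingales. Given $w$, the first two are sums of independent centered terms, and the
fourth moments of the $w_i$ are bounded. By Doob's $L^4$-inequality and \eqref{eq:norms}, the fourth
moment of the oscillation of each of the three processes over a cell is at most
$Kc_j^4(m_j^{-2}+\theta_j^2m_j^{-1})$. So the probability that one of the oscillations in block $j$ exceeds
$\theta_j^{1/50}c_j$ is at most $K\theta_j^{1/10-4/50}=K\theta_j^{1/50}$.

By \eqref{eq:sum} there is thus an $\eps\in(0,1/50]$ such that, outside an event of probability $o(1)$,
all these oscillations and $\sup_{I_j}|R_n|$ are at most $\theta_j^\eps c_j$ in every block. The
conditional probability of the exceptional event given $\bX$ is $o_P(1)$.

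\emph{Comparison on the grid.} List the end points of the cells as $y_l$. A point that belongs to two
blocks is listed once for each. If $y_l$ is listed for block $j$, put $d_l=\theta_j^{1/10}c_j$. By
\eqref{eq:norms} and \eqref{eq:sum},
\[
 \ell_q:=n^{1/q-1/2}\sum_l\frac{\|f_1(y_l)\|_q}{d_l}\le K\sum_j\theta_j^{1-2/q-1/5}\longrightarrow0,\qquad q=3,4 .
\]
Fix a smooth $\varphi$ with values in $[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For
arbitrary real thresholds $\zeta_l$ put
\[
 \Phi_\zeta(z)=\prod_l\varphi\Big(\frac{z_l-\zeta_l}{d_l}\Big)\,\varphi\Big(\frac{-z_l-\zeta_l}{d_l}\Big).
\]
Then $|\partial_k\partial_l\Phi_\zeta|\le K/(d_kd_l)$ and
$|\partial_k\partial_l\partial_m\Phi_\zeta|\le K/(d_kd_ld_m)$, where $K$ depends only on $\varphi$. We
apply $\Phi_\zeta$ to the values of a process on the grid.

Replace the $n$ summands $f_i/\sqrt n$ of $Z$, one at a time, by independent copies of $W/\sqrt n$, and
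expand to third order. The first two moments agree. Use Minkowski's inequality for the remainders,
together with $\|W(y_l)\|_3\le K\|f_1(y_l)\|_3$. This gives
\[
 \sup_\zeta|\E\Phi_\zeta(Z)-\E\Phi_\zeta(W)|\le K\ell_3^3 .
\]
Given $\bX$, the process $\sqrt nZ^*$ is a sum of $n$ independent draws from $f_1-\bar f,\dots,f_n-\bar f$,
where $\bar f=n^{-1}\sum_if_i$. At $y_l$, such a draw has unconditional $L^3$-norm at most
$2\|f_1(y_l)\|_3$. Its conditional covariance matrix $\wh\Sigma$ on the grid satisfies
\[
 \E|\wh\Sigma_{kl}-V(y_k\vee y_l)|\le2n^{-1/2}\|f_1(y_k)\|_4\|f_1(y_l)\|_4 .
\]
The same replacement, carried out conditionally, therefore gives
\[
 \E\sup_\zeta\big|\E[\Phi_\zeta(Z^*)\mid\bX]-\E\Phi_\zeta(W)\big|\le K(\ell_3^3+\ell_4^2).
\]

\emph{Conclusion.} Let $x\ge0$. Use the thresholds $\zeta_l=xb(y_l)-3\theta_j^\eps c_j$ for a lower bound
and $\zeta_l=xb(y_l)+\theta_j^\eps c_j$ for an upper bound, and note that $d_l\le\theta_j^\eps c_j$. As $b$
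is non-increasing, a bound at the right end point of a cell extends to the whole cell at the cost of one
oscillation. For large $n$ we have $3\theta_j^\eps\le\theta_j^{\eps/2}$ for all $j$. Hence, uniformly in $x$,
\begin{align*}
 P\big(W\in\cB^-(r,x,\eps/2)\big)-o(1)&\le P\Big(\sup_{[0,r]}|Z+R_n|/b\le x\Big)\\
 &\le P\big(W\in\cB^+(r,x,\eps/2)\big)+o(1).
\end{align*}
The same holds conditionally for $Z^*$, with $o_P(1)$ in place of $o(1)$. The two Gaussian probabilities
enclose $\Psi_n(r,x)$, and their difference tends to zero uniformly by Lemma~\ref{lem:anti}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Akritas(1986)]{akritas86}
M.~G. Akritas. Bootstrapping the Kaplan-Meier estimator.
\emph{J. Amer. Statist. Assoc.}, 81:1032--1038, 1986.

\bibitem[Bahadur and Savage(1956)]{bahadur56}
R.~R. Bahadur and L.~J. Savage. The nonexistence of certain statistical procedures in nonparametric
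problems. \emph{Ann. Math. Statist.}, 27:1115--1122, 1956.

\bibitem[Borell(1974)]{borell74}
C.~Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.}, 12:239--252, 1974.

\bibitem[Chen and Lo(1997)]{chen97}
K.~Chen and S.-H. Lo. On the rate of uniform convergence of the product-limit estimator: strong and
weak laws. \emph{Ann. Statist.}, 25:1050--1087, 1997.

\bibitem[Chernozhukov et~al.(2013)]{cck13}
V.~Chernozhukov, D.~Chetverikov and K.~Kato. Gaussian approximations and multiplier bootstrap for
maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.}, 41:2786--2819, 2013.

\bibitem[Cs\"org\H{o} et~al.(1986)]{cch86}
M.~Cs\"org\H{o}, S.~Cs\"org\H{o} and L.~Horv\'ath. \emph{An Asymptotic Theory for Empirical Reliability
and Concentration Processes}. Lecture Notes in Statistics 33, Springer, 1986.

\bibitem[Cs\"org\H{o} and Zitikis(1996)]{cz96}
M.~Cs\"org\H{o} and R.~Zitikis. Mean residual life processes. \emph{Ann. Statist.}, 24:1717--1739, 1996.

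\bibitem[Cs\"org\H{o}(1996)]{csorgo96}
S.~Cs\"org\H{o}. Universal Gaussian approximations under random censorship.
\emph{Ann. Statist.}, 24:2744--2778, 1996.

\bibitem[Dobler(2016)]{dobler16}
D.~Dobler. Bootstrapping the Kaplan-Meier estimator on the whole line. arXiv:1605.05615, 2016.

\bibitem[Efron(1981)]{efron81}
B.~Efron. Censored data and the bootstrap. \emph{J. Amer. Statist. Assoc.}, 76:312--319, 1981.

\bibitem[Gill(1983)]{gill83}
R.~D. Gill. Large sample behaviour of the product-limit estimator on the whole line.
\emph{Ann. Statist.}, 11:49--58, 1983.

\bibitem[Hall and Wellner(1979)]{hall79}
W.~J. Hall and J.~A. Wellner. Estimation of mean residual life. Technical report, University of
Rochester, 1979. Revised version: arXiv:1707.02484.

\bibitem[Kumazawa(1987)]{kumazawa87}
Y.~Kumazawa. A note on an estimator of life expectancy with random censorship.
\emph{Biometrika}, 74:655--658, 1987.

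\bibitem[Low(1997)]{low97}
M.~G. Low. On nonparametric confidence intervals. \emph{Ann. Statist.}, 25:2547--2554, 1997.

\bibitem[Wellner(1978)]{wellner78}
J.~A. Wellner. Limit theorems for the ratio of the empirical distribution function to the true
distribution function. \emph{Z. Wahrsch. Verw. Gebiete}, 45:73--88, 1978.

\bibitem[Yang(1978)]{yang78}
G.~L. Yang. Estimation of a biometric function. \emph{Ann. Statist.}, 6:112--116, 1978.

\bibitem[Ying(1989)]{ying89}
Z.~Ying. A note on the asymptotic properties of the product-limit estimator on the whole line.
\emph{Statist. Probab. Lett.}, 7:311--314, 1989.

\end{thebibliography}

\end{document}
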